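# Harmonic Decay Is Minimax Optimal for Conformal Prediction on Arbitrary Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal methods for time series often handle distribution shift by giving less weight to old residuals. Existing guarantees for such weights restrict the drift or the dependence in the data. We show that one schedule needs no such restriction: the weight $1/\Delta$ for a residual of age $\Delta$, which Reservoir Conformal Prediction (ResCP) adopts on empirical grounds. Over all sequences of length $T$ whose range spans $M=T^{\theta+o(1)}\to\infty$ resolution steps, its worst-case miscoverage at nominal level $\alpha$ converges to exactly $\min\{1,2\alpha/(1-\theta)\}$. No decay schedule does better. Sliding windows, exponential decay and every other power law have worst-case coverage tending to zero. We also prove a local guarantee for the full ResCP weights on arbitrary sequences, and give a randomized variant with asymptotic state-conditional coverage $1-\alpha$ in a time-averaged sense.

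## 1 Introduction

Prediction intervals matter most when the process being forecast changes, and this is when their guarantees are weakest. Conformal prediction (CP) is distribution-free for exchangeable data. For time series, it is usually adapted in one of two ways. *Feedback* methods adjust a threshold after each error and attain long-run coverage on every sequence (Gibbs & Candès, 2021). *Reweighting* methods take quantiles of a weighted distribution of past residuals (Barber et al., 2023). Reweighting yields a whole predictive distribution and needs no error tracking, but its guarantees rest on assumptions about the data.

ResCP (Neglia et al., 2025) illustrates this gap. It weights residuals by the similarity of the states of an untrained recurrent network, and its theory assumes stationarity, mixing and continuity. To cope with distribution shift, the implementation also multiplies each weight by $1/\Delta$. This factor was selected because it worked well, and the theory does not cover it. Two questions follow. Can reweighting alone protect against arbitrary shifts? If so, how should the past be discounted?

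We answer both, and the optimal schedule is $1/\Delta$. Our contributions are as follows.

- We prove a finite-sample coverage bound for harmonic weights that holds on every bounded sequence and at every forecast horizon (Theorem 3.3).
- We determine the exact asymptotic minimax miscoverage over all decay schedules, and show that harmonic weights attain it (Theorem 3.4). The usual alternatives fail completely in the worst case (Proposition 4.1).
- We show that the guarantee holds for all score functions at once. For this task, no deterministic forecaster improves on it by more than a constant factor, even with feedback (Proposition 3.5).
- We give local guarantees for ResCP and for a randomized variant, with no stochastic assumption on the residuals or the reservoir (Theorems 3.6 and 3.7).

All proofs are in Appendix A.

## 2 Background and related work

At time $t$, a model issues a point forecast $\hat y_{t+H}$, where $H\ge1$ is fixed. We index residuals by forecast origin, $r_t=y_{t+H}-\hat y_{t+H}$, so that $r_1,\dots,r_{t-H}$ are known at time $t$. Given weights $w_{t,s}\ge0$ that sum to one over $1\le s\le t-H$, let
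$$
\widehat F_t(r)=\sum_{s\le t-H}w_{t,s}\mathbb 1\{r_s\le r\},\qquad 
\widehat Q_{t,\beta}=\inf\{r:\widehat F_t(r)\ge\beta\}.
$$
For $\alpha\in(0,1)$ and a margin $\varepsilon>0$, the prediction interval is
$$
\widehat C_t^\alpha=\hat y_{t+H}+\big(\widehat Q_{t,\alpha/2}-\varepsilon,\ \widehat Q_{t,1-\alpha/2}+\varepsilon\big). \tag{1}
$$
We write $\mathrm{err}_t=\mathbb 1\{y_{t+H}\notin\widehat C^\alpha_t\}$. No interval is issued and no error is counted for $t\le H$.

Some margin is necessary, because a strictly increasing bounded sequence exceeds every weighted quantile of its past. If the residuals lie on the grid $\varepsilon\mathbb Z$, then (1) covers exactly when the usual closed interval without margin does.

### 2.1 Conformal prediction in time series forecasting

Barber et al. (2023) bound the coverage loss of fixed weights by a weighted sum of total variation distances. This bound is vacuous for a deterministic sequence of distinct residuals. Later analyses use mixing or switch coefficients (Barber & Pananjady, 2025), functional dependence (Zhai et al., 2026), or local stationarity (Halkiewicz, 2026).

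Feedback methods need none of these conditions (Gibbs & Candès, 2021; Bastani et al., 2022; Gui et al., 2026). For the score they track, they reach level $\alpha$ at polynomial rates. We do not improve those rates. Our results concern what weights achieve without feedback, including for scores that were never tracked.

**Multi-scale prediction.** An arbitrary bounded sequence is predictable at a randomly chosen time scale (Drucker, 2013; Feige et al., 2017; Qiao & Valiant, 2019). Peng (2025) uses this principle for high-dimensional calibration. Closest to our work, Fishelson & Mohri (2026) obtain calibration from harmonic weights and Hilbert's inequality; see also arXiv:2612.46695. These calibration results concern randomized forecasters. Our main theorem concerns a single deterministic weighted distribution and identifies its exact worst case.

**Other ideas we use.** A factor of two is familiar from the jackknife+ (Barber et al., 2021) and from averaging p-values (Vovk & Wang, 2020). Multi-scale acyclic graphs that no labeling with few levels can order well appear in Charikar et al. (2007), Guruswami et al. (2008) and Alwen et al. (2017). Our lower bounds build on the digit labeling of Valiant (1977). Our upper bound averages a collision count over slopes, as in Kaufman's (1968) proof of the projection theorem.

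### 2.2 Echo state networks

An echo state network is a fixed random recurrent map that encodes the history in a state $\boldsymbol h_t\in\mathbb R^{D_h}$. We take $D_h\ge2$, assume the states are nonzero, and normalize them to the unit sphere $\mathbb S$. With cosine similarity and temperature $\tau$, the softmax weights of ResCP are proportional to
$$
K(\boldsymbol h_t,\boldsymbol h_s)=\exp\big((\langle \boldsymbol h_t,\boldsymbol h_s\rangle-1)/\tau\big)\in[e^{-2/\tau},1].
$$
This kernel is positive semidefinite with unit diagonal. We use no other property of the network, so the states may be any sequence.

## 3 Conformal prediction with harmonic decay

### 3.1 Time-dependent weights

**Definition 3.1 (Resolution).** A collection of residuals has *resolution* $M\in\mathbb N$ if it lies in an interval of length $(M-1)\varepsilon$.

**Definition 3.2 (Decay schedule).** A *schedule* is a function $\gamma:\mathbb N\to[0,\infty)$ with $\gamma(H)>0$. It defines the weights $w_{t,s}\propto\gamma(t-s)$. The *harmonic schedule* with window $N\ge H$ and plateau $m\in\{1,\dots,N\}$ is
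$$
\gamma(\Delta)=\frac{\mathbb 1\{\Delta\le N\}}{\max(\Delta,m)} .
$$

ResCP uses $m=1$. The weights do not depend on $\alpha$, $\varepsilon$ or $M$.

#### 3.1.1 Theoretical analysis

**Theorem 3.3 (Coverage on every sequence).** Use the harmonic schedule and let $\kappa=\max(m,2H-1)$. Let $I$ be any set of $L\le N$ consecutive times whose residuals have resolution $M$. If $\alpha L>e\kappa M$, then
$$
\frac1L\sum_{t\in I}\mathrm{err}_t\ \le\ 2\alpha\,\frac{\log(eN/m)}{\log\big(\alpha L/(e\kappa M)\big)} .
$$

To see why the schedule matters, plot the errors in the upper tail as points $(t,r_t)$ and cover the plane with thin parallel strips of negative slope. If errors are frequent, many pairs of them share a strip. In such a pair, the earlier residual is at least as large as the later one, up to $\varepsilon$. Two points at lag $\Delta$ share a strip for a set of slopes whose length is of order $1/\Delta$. Integrating over slopes, a typical error must therefore have had much harmonic weight above it. But an error in the upper tail has at most weight $\alpha/2$ above it.

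To state optimality, let $\mathcal R_T(\gamma,M)$ be the largest value of $T^{-1}\sum_{t\le T}\mathrm{err}_t$ over all sequences of resolution $M$.

**Theorem 3.4 (Exact minimax miscoverage).** Suppose $M_T\to\infty$ and $\log M_T/\log T\to\theta\in[0,1]$. Then
$$
\lim_{T\to\infty}\ \inf_\gamma\ \mathcal R_T(\gamma,M_T)
=\lim_{T\to\infty}\mathcal R_T(1/\Delta,\,M_T)
=\min\Big\{1,\ \frac{2\alpha}{1-\theta}\Big\},
$$
where the right side is $1$ for $\theta=1$. The lower bound holds already for residuals on the grid $\varepsilon\mathbb Z$.

The infimum includes non-monotone schedules and schedules tuned to $T$, $M_T$ and $\alpha$. The single schedule $1/\Delta$ matches all of them.

**Discussion.** For bounded residuals and a vanishing margin $\varepsilon=T^{-o(1)}$, the worst-case coverage tends to exactly $1-2\alpha$. Positive coverage can be guaranteed if and only if $\theta<1-2\alpha$.

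This protection does not widen the intervals asymptotically on well-behaved data. Harmonic weights are a mixture of uniform windows, almost all of them long. On a stationary ergodic series, the mean ergodic theorem therefore gives $\widehat F_t(r)\to\mathbb P(r_1\le r)$ in probability as $t,N\to\infty$.

The effective sample size can also be kept large. For $t>m\ge H$, we have $(\sum_s w_{t,s}^2)^{-1}\ge m-H+1$. With $M$ fixed and $L=N$, the bound of Theorem 3.3 tends to $2\alpha$ whenever $N/m\to\infty$, however slowly.

#### 3.1.2 All scores at once

Let $H=1$ and $y_t\in\mathbb R^d$, and publish the distribution $P_t=\sum_{s<t}w_{t,s}\delta_{y_s}$ with harmonic weights. A user picks a score $\psi:\mathbb R^d\to\mathbb R$ and forms the interval (1) for $\psi(y_t)$ from the quantiles of $\psi$ under $P_t$.

Theorem 3.3 applies to every sequence $\psi(y_1),\psi(y_2),\dots$. It thus holds simultaneously for all levels and all scores of resolution $M$, including scores chosen after seeing the data. There is no dependence on $d$. For this task, feedback gains at most a constant factor.

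**Proposition 3.5 (Arbitrary forecasters).** Let $M_T$ and $\theta$ be as in Theorem 3.4. For each $T$, take any deterministic rule that maps $y_1,\dots,y_{t-1}$ to a distribution $P_t$ on $\mathbb R^d$. Its worst-case miscoverage, over sequences and measurable scores of resolution $M_T$, has limit inferior at least
$$
\max_{0\le p\le1}\ p\Big(1-\frac{p(1-\theta)}{\alpha}\Big)\ \ge\ \frac18\min\Big\{1,\frac{2\alpha}{1-\theta}\Big\}.
$$

### 3.2 Reservoir weights

The full ResCP weights combine similarity with the harmonic schedule for $m=1$:
$$
w_{t,s}=\frac{K(\boldsymbol h_t,\boldsymbol h_s)\gamma(t-s)}{d_t},\qquad 
d_t=\sum_{s\le t-H}K(\boldsymbol h_t,\boldsymbol h_s)\gamma(t-s). \tag{2}
$$
The normalizer $d_t$ is known at prediction time and measures how much similar data supports the forecast. For a set $S$ of times, let $\lambda_t(S)=\sum_{s\notin S}w_{t,s}$ be the weight placed outside $S$. For $t\le H$, set $d_t=\lambda_t(S)=0$.

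**Theorem 3.6 (Local coverage of ResCP).** For any states, temperature and window, and any finite set $S$ of times whose residuals have resolution $M$,
$$
\sum_{t\in S}d_t\,\mathrm{err}_t\ \le\ 2\sum_{t\in S}d_t\big(\alpha+\lambda_t(S)\big)+\frac{5(\log_2M+7)}{\alpha}\,|S| .
$$

We have $d_t\ge e^{-2/\tau}\log(\min(t,N)/H)$. For fixed $\tau$ and $M$, the last term is therefore negligible relative to $\sum_{t\in S}d_t$ as $|S|,N\to\infty$.

Taking $S=\{1,\dots,T\}$ gives $\lambda_t(S)=0$, so the $d_t$-weighted miscoverage is at most $2\alpha+o(1)$. Taking $S$ to be the visits to a region of state space gives the same bound within that region, plus twice the average weight that leaks out of it. The bound holds for all regions at once and does not involve $D_h$.

**Remark.** Constant states recover the weights of Section 3.1, so the factor $2$ in front of $\alpha$ cannot be lowered. Theorem 3.6 says little about forecasts with small $d_t$. Some such limitation is expected, since uncorrected localization can undercover even on i.i.d. data (Guan, 2023).

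### 3.3 A randomized variant

Randomization removes both the factor two and the weighting by $d_t$. We perturb the query, following Hore & Barber (2023), and draw the window at a random scale. Fix $J\in\mathbb N$. At each time $t$, using fresh randomness:

1. Draw $\boldsymbol z_t\in\mathbb S$ with density proportional to $K(\cdot,\boldsymbol h_t)$. Independently, draw $j$ uniformly from $\{1,\dots,J\}$.
2. Give residual $s$ the weight $K(\boldsymbol z_t,\boldsymbol h_s)$, for $s=t-H,t-H-1,\dots$, until the total reaches $2^j$ or the data run out. Trim the last weight so that the total does not exceed $2^j$.
3. Normalize the weights and output (1).

**Theorem 3.7 (Calibration of the weighted quantiles).** Fix any states and any residuals $r_1,\dots,r_T$ of resolution $M$. For an integer $c\ge1$, let
$$
\eta=5\cdot2^{-c}+\frac{c\,4^c\log M+c+\log_2H}{J}.
$$
For every $\beta\in(0,1)$ and measurable $g:\mathbb S\to[0,1]$, both
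$$
\mathbb E\sum_{t\le T}g(\boldsymbol z_t)\big(\mathbb 1\{r_t\ge\widehat Q_{t,\beta}+\varepsilon\}-(1-\beta)\big)
\quad\text{and}\quad
\mathbb E\sum_{t\le T}g(\boldsymbol z_t)\big(\mathbb 1\{r_t\le\widehat Q_{t,\beta}-\varepsilon\}-\beta\big)
$$
are at most $\eta T+2^{J+c}e^{1/\tau}$. The indicators are zero for $t\le H$.

The two bounds say that, up to $\varepsilon$, each quantile is neither too low nor too high. Coverage is thus not obtained by inflating the intervals.

**Corollary 3.8 (Asymptotic conditional coverage).** Let $J=\lfloor\frac12\log_2T\rfloor$, $\tau=4/\log T$ and $\log M_T=o(\log T)$, with $D_h$ fixed. Then
$$
\frac1T\sum_{t\le T}g(\boldsymbol h_t)\big(\mathbb P(\mathrm{err}_t=1)-\alpha\big)\le o(1),
$$
uniformly over all states, all residuals of resolution $M_T$, and all $1$-Lipschitz $g:\mathbb S\to[0,1]$.

This is coverage $1-\alpha$ given the reservoir state, in a time-averaged, test-function sense. It requires no stationarity, mixing, continuity or echo state property.

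## 4 Comparison with other schedules

Harmonic decay spreads its weight evenly over the octaves $[2^j,2^{j+1})$ of lags. The usual schedules concentrate on a bounded number of octaves, and a sequence that trends at those scales defeats them.

**Proposition 4.1.** Let $M_T\to\infty$, however slowly. Then $\mathcal R_T(\gamma_T,M_T)\to1$ for sliding windows of any lengths $N_T\ge H$, for $\gamma_T(\Delta)=\rho_T^\Delta$ with any $\rho_T\in(0,1]$, and for $\gamma(\Delta)=\Delta^{-a}$ with fixed $a\ge0$, $a\ne1$.

For $M_T\to\infty$ with $M_T=T^{o(1)}$, the results compare as follows.

| Weights | Limiting worst-case miscoverage |
|---|---|
| Uniform, or any sliding window | $1$ |
| Exponential decay at any rate | $1$ |
| $\Delta^{-a}$ with $a\neq1$ | $1$ |
| $1/\Delta$ | $2\alpha$ |
| Best possible schedule | $2\alpha$ |
| Randomized variant, in expectation | at most $\alpha$ |

## 5 Conclusion and future works

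Reweighting alone can guarantee coverage under arbitrary distribution shift, and harmonic decay is the minimax schedule for doing so. The guarantees are time averages, and they approach their limits logarithmically. For example, with $\alpha=0.1$, $M=20$, $H=m=1$ and $L=N=10^6$, Theorem 3.3 gives about $0.39$, against the limit $0.2$.

Two questions remain open. The first is whether the factor $1/8$ in Proposition 3.5 can be removed, which would make harmonic weights exactly minimax among all deterministic forecasters. The second is which schedule is optimal at finite $T$.

## References

- Alwen, Blocki, Harsha (2017). Practical graphs for optimal side-channel resistant memory-hard functions. *CCS*.
- Barber, Candès, Ramdas, Tibshirani (2021). Predictive inference with the jackknife+. *Ann. Statist.*
- Barber, Candès, Ramdas, Tibshirani (2023). Conformal prediction beyond exchangeability. *Ann. Statist.*
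- Barber, Pananjady (2025). Predictive inference for time series: why is split conformal effective despite temporal dependence? arXiv:2510.02471.
- Bastani et al. (2022). Practical adversarial multivalid conformal prediction. arXiv:2206.01067.
- Charikar, Makarychev, Makarychev (2007). On the advantage over random for maximum acyclic subgraph. *FOCS*.
- Drucker (2013). High-confidence predictions under adversarial uncertainty. *ACM Trans. Comput. Theory*.
- Feige, Koren, Tennenholtz (2017). Chasing ghosts: competing with stateful policies. *SIAM J. Comput.*
- Fishelson, Mohri (2026). High-dimensional online calibration from harmonic weights. arXiv:2610.07740.
- Gibbs, Candès (2021). Adaptive conformal inference under distribution shift. *NeurIPS*.
- Guan (2023). Localized conformal prediction. *Biometrika*.
- Gui, Barber, Ma (2026). The cost of enforcing long-run coverage. arXiv:2611.21542.
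- Guruswami, Manokaran, Raghavendra (2008). Beating the random ordering is hard. *FOCS*.
- Halkiewicz (2026). Rolling-origin conformal prediction under local stationarity and weak dependence. arXiv:2605.08422.
- Hore, Barber (2023). Conformal prediction with local weights. arXiv:2310.07850.
- Kaufman (1968). On Hausdorff dimension of projections. *Mathematika*.
- Neglia, Cini, Bronstein, Bianchi (2025). ResCP: Reservoir conformal prediction for time series forecasting. arXiv:2510.05060.
- Peng (2025). High dimensional online calibration in polynomial time. arXiv:2504.09096.
- Qiao, G. Valiant (2019). A theory of selective prediction. arXiv:1902.04256.
- *Sharp bounds for high-dimensional online calibration*. arXiv:2612.46695.
- L. Valiant (1977). Graph-theoretic arguments in low-level complexity. *MFCS*.
- Vovk, Wang (2020). Combining p-values via averaging. *Biometrika*.
- Zhai, Cheng, Wu (2026). Conformal coverage of time series: validity and inference. arXiv:2609.33868.

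# Appendix

## A Proofs

The definition of the quantile gives
$$
\begin{aligned}
r_t\ge\widehat Q_{t,\beta}+\varepsilon&\ \Longrightarrow\ \sum_sw_{t,s}\mathbb 1\{r_s>r_t-\varepsilon\}\le1-\beta,\\
r_t\le\widehat Q_{t,\beta}-\varepsilon&\ \Longrightarrow\ \sum_sw_{t,s}\mathbb 1\{r_s<r_t+\varepsilon\}\le\beta .
\end{aligned}\tag{3}
$$
Each error is either an *upper error* (the first case, with $\beta=1-\alpha/2$) or a *lower error* (the second, with $\beta=\alpha/2$), and never both. Our upper bounds use only the conclusions of (3). Lower errors are therefore handled by replacing $r$ with $-r$.

Conversely, for residuals in $\varepsilon\mathbb Z$ and $t>H$,
$$
\sum_sw_{t,s}\mathbb 1\{r_s\ge r_t\}<\frac\alpha2\quad\text{or}\quad\sum_sw_{t,s}\mathbb 1\{r_s\le r_t\}<\frac\alpha2\quad\Longrightarrow\quad\mathrm{err}_t=1. \tag{4}
$$

### A.1 Proof of Theorem 3.3

**Lemma A.1.** Let $I,L,M,\kappa$ be as in Theorem 3.3. Every set $A\subseteq I$ of size $n\ge1$ satisfies
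$$
2\sum_{\substack{s,t\in A\\ t-s\ge H}}\frac{\mathbb 1\{r_s>r_t-\varepsilon\}}{\max(t-s,m)}\ \ge\ \frac{n^2}{L}\log\frac{n}{e\kappa M}.
$$

*Proof.* Rescale so that $\varepsilon=1$, and let $\Lambda(x)=(1-|x|)_+$. For $v\ge0$, define
$$
f_v=\sum_{t\in A}\mathbb 1_{[r_t+vt,\ r_t+vt+1)} .
$$
This function has integral $n$ and vanishes outside an interval of length $M+vL$. By Cauchy–Schwarz,
$$
\sum_{s,t\in A}\Lambda\big(r_t-r_s+v(t-s)\big)=\int f_v^2\ \ge\ \frac{n^2}{M+vL}. \tag{5}
$$
Integrate (5) over $0\le v\le V$, where $V=n/(\kappa L)\le1/m$. The right side gives
$$
\frac{n^2}L\log\Big(1+\frac n{\kappa M}\Big)\ \ge\ \frac{n^2}L\log\frac n{\kappa M}.
$$

On the left, at most $\kappa n$ ordered pairs have $|t-s|<H$. Together they contribute at most $\kappa nV=n^2/L$.

Each remaining unordered pair appears twice. Take $t-s\ge H$. If $r_s\le r_t-1$, the integrand vanishes for all $v\ge0$. Otherwise, since $\Lambda\le1$ and $\int\Lambda=1$, its integral is at most
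$$
\min\{V,1/(t-s)\}\le1/\max(t-s,m).
$$
Subtracting $n^2/L$ from both sides proves the lemma. ∎

Let $A$ be the set of upper errors in $I$, and let $n=|A|$. We may assume $n\ge1$. The total mass of the schedule is at most $\Gamma=\log(eN/m)$. By (3), each $t\in A$ satisfies
$$
\sum_{s\le t-H}\gamma(t-s)\mathbb 1\{r_s>r_t-\varepsilon\}\le\alpha\Gamma/2 .
$$
All lags within $I$ are below $N$. Summing over $t\in A$ and applying Lemma A.1 therefore gives
$$
\frac nL\log\frac n{e\kappa M}\le\alpha\Gamma .
$$
Put $\Gamma'=\log(\alpha L/(e\kappa M))$, so that $0<\Gamma'\le\Gamma$. If $n\ge\alpha L$, the last display yields $n/L\le\alpha\Gamma/\Gamma'$. If $n<\alpha L$, the same bound is immediate. Adding the lower errors completes the proof. ∎

### A.2 Proofs of Theorem 3.4 and Proposition 4.1

Fix $\delta\in(0,1)$, let $J=\lfloor\log_2(\delta T)\rfloor$, and assume $2^J>H$. For a schedule $\gamma$ and lags $H\le k<2^J$, define
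$$
a_k=\frac{\gamma(k)}{\sum_{H\le i<2^J}\gamma(i)},\qquad o(k)=\lfloor\log_2k\rfloor,\qquad\pi_j=\sum_{k:\,o(k)=j}a_k .
$$
Then $\pi$ is a probability distribution on $\{0,\dots,J-1\}$, and $w_{t,t-k}\le a_k$ whenever $t\ge2^J$.

**Lemma A.2.** Let $p,\mu\in(0,1]$ satisfy $p\mu<2\alpha$. There is a constant $C=C(\alpha,p,\mu,\delta)$ with the following property. If $E_1\subseteq\{0,\dots,J-1\}$ is a union of at most two integer intervals, $\pi(E_1)\ge1-\mu$, and $M\ge C2^{|E_1|}$, then
$$
\mathcal R_T(\gamma,M)\ge p(1-\delta)^2 .
$$

*Proof.* We construct a random sequence whose magnitudes increase at the scales in $E_1$ and are randomly ordered at most other scales.

Choose an integer $b$ such that
$$
\zeta:=\frac\alpha2-\frac{p\mu}4\Big(1+\frac1b\Big)>0 .
$$
Then choose an integer $c\ge1$ such that $\eta=2^{-c}$ satisfies $2\eta/\zeta+4\eta/\zeta^2\le\delta$.

**Scales.** Let $\Pi_j=\pi_0+\dots+\pi_j$, with $\Pi_{-1}=0$. Let $E_2$ be the set of $j$ for which $(\Pi_{j-1},\Pi_j]$ contains a multiple of $\eta$. Then $|E_2|\le1/\eta$, and every integer interval disjoint from $E_2$ has $\pi$-mass at most $\eta$. Put
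$$
E=E_1\cup E_2,\qquad D=(E+\{0,\dots,c\})\cap\{0,\dots,J-1\},\qquad G=2+1/\eta .
$$
The set $D$ is a union of at most $G$ intervals, and $|D|\le|E_1|+G(c+1)$. Its complement in $\{0,\dots,J-1\}$ consists of at most $G+1$ maximal intervals, which we call *gaps*.

**The sequence.** Draw the following independently:

- a shift $\omega$, uniform on $\{0,\dots,2^J-1\}$;
- symbols $\xi_{R,i}$, uniform on $\{1,\dots,b\}$, for each gap $R$ and integer $i\ge0$;
- signs $\sigma_t$, equal to $1$, $-1$ and $0$ with probabilities $p/2$, $p/2$ and $1-p$.

Assign a word to each $t\le T$. Its first letter is $\lfloor(t+\omega)/2^J\rfloor$. Then scan the positions $J-1,\dots,0$. For each $j\in D$, append bit $j$ of $t+\omega$. For each gap $R$, append the single letter
$$
\xi_R(t):=\xi_{R,\lfloor(t+\omega)/2^{\min R}\rfloor}.
$$
There are at most $(2/\delta+2)\,b^{G+1}2^{|D|}$ possible words. Let $\ell_t\ge1$ be the lexicographic rank of the word of $t$ among them, and set $r_t=\varepsilon\sigma_t\ell_t$. For a suitable $C$, this sequence has resolution $M$.

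**Comparing two times.** Fix $t\ge2^J$. For an available lag $k$, let $j(k)$ be the highest bit at which $t+\omega$ and $t-k+\omega$ differ. Then $j(k)\ge\lfloor\log_2k\rfloor$. There are two cases.

- If $j(k)\ge J$ or $j(k)\in D$, then $\ell_{t-k}<\ell_t$. This includes all $k\ge2^J$.
- If $j(k)$ lies in a gap $R$, the two words agree before the letter of $R$. So $\ell_{t-k}\ge\ell_t$ requires $\xi_R(t-k)\ge\xi_R(t)$. These two letters have different indices, and are independent given $\omega$.

Call $k$ *exceptional* if $o(k)+c<j(k)<J$. This requires a multiple of $2^{o(k)+c+1}$ in $(t-k+\omega,\,t+\omega]$, which has probability at most $k/2^{o(k)+c+1}\le\eta$. The total $a$-mass $X$ of the exceptional lags thus satisfies $\mathbb EX\le\eta$.

Let $\mathcal K_R$ be the set of non-exceptional lags with $j(k)\in R$. For these lags, $o(k)$ lies in $[\min R-c,\ \max R]$. By the definition of $D$, this interval is disjoint from $E$. Hence
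$$
\sum_{k\in\mathcal K_R}a_k\le\eta,\qquad\sum_R\sum_{k\in\mathcal K_R}a_k\le\mu .
$$

**Concentration.** On the event $\sigma_t=1$, the weight of $\{s:r_s\ge r_t\}$ is at most $X+Y$, where
$$
Y=\sum_RY_R,\qquad Y_R=\sum_{k\in\mathcal K_R}a_k\,\mathbb 1\{\sigma_{t-k}=1\}\,\mathbb 1\{\xi_R(t-k)\ge\xi_R(t)\}.
$$
The pair $(X,Y)$ is independent of $\sigma_t$. Given $\omega$, the $Y_R$ depend on disjoint sets of signs and symbols, so they are independent. They also lie in $[0,\eta]$. Therefore
$$
\mathbb E[Y\mid\omega]\le\mu\cdot\frac p2\cdot\frac{b+1}{2b}=\frac\alpha2-\zeta,\qquad\operatorname{Var}(Y\mid\omega)\le\eta\,\mathbb E[Y\mid\omega]\le\eta .
$$
The inequalities of Markov and Chebyshev give
$$
\mathbb P(X+Y\ge\alpha/2)\le2\eta/\zeta+4\eta/\zeta^2\le\delta .
$$
The case $\sigma_t=-1$ is symmetric. By (4), $\mathbb P(\mathrm{err}_t=1)\ge p(1-\delta)$.

At least $(1-\delta)T$ times satisfy $2^J\le t\le T$. Some realization of the sequence therefore has miscoverage at least $p(1-\delta)^2$. ∎

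*Proof of Theorem 3.4.* For $\theta<1$, the upper bound follows from Theorem 3.3 with $m=1$ and $L=N=T$. For $\theta=1$ it is trivial.

For the lower bound, take $\theta'\in(0,\theta)$ if $\theta>0$, and $\theta'=0$ otherwise. By averaging over rotations, some cyclic interval $E_1\subseteq\{0,\dots,J-1\}$ with $\lceil\theta'J\rceil$ elements has $\pi(E_1)\ge\theta'$. Moreover, $2^{|E_1|}\le2T^{\theta'}=o(M_T)$.

For large $T$, Lemma A.2 thus applies uniformly in $\gamma$, with $\mu=1-\theta'$ and any fixed $p\le1$ such that $p<2\alpha/(1-\theta')$. Let $T\to\infty$ and then $\delta\to0$, and take the supremum over $p$ and $\theta'$. ∎

*Proof of Proposition 4.1.* Draw a lag $k$ from $(a_k)$. Its law is uniform, truncated geometric, or a truncated power law. In each case $\log(k/n_T)$ is tight as $T\to\infty$, with the following scales:

- $n_T=\min(N_T,2^J)$ for a sliding window;
- $n_T=H+\min\{2^J,\,1/\log(1/\rho_T)\}$ for exponential decay;
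- $n_T=2^J$ for $a<1$, and $n_T=1$ for $a>1$.

So some interval $E_1$ of bounded length has $\pi(E_1)\ge1-\alpha$. Apply Lemma A.2 with $\mu=\alpha$ and $p=1$, and let $\delta\to0$. ∎

### A.3 Proof of Proposition 3.5

Choose distinct points $y_1,\dots,y_T$ in order, so that $y_t$ is not an atom of any of $P_1,\dots,P_t$. This is possible because each distribution has countably many atoms. Then $P_t(\{y_s\})=0$ for $s\ge t$.

Let $J=\lceil\log_2T\rceil$ and $i=\min\{J,\lfloor\log_2((M_T-1)/2)\rfloor\}$. Then $\mu:=1-i/J\to1-\theta$. Select $i$ of the $J$ bit positions uniformly at random. Let $\ell_t-1$ be the integer formed by the selected bits of $t-1$, in their original order. For $s<t$, we have $\ell_s<\ell_t$ whenever the highest bit at which $s-1$ and $t-1$ differ is selected. Hence $\mathbb P(\ell_s\ge\ell_t)\le\mu$.

Draw signs $\sigma_t$ as in Lemma A.2. Set $\psi(y_t)=\varepsilon\sigma_t\ell_t$, and $\psi=0$ elsewhere. This score has resolution $M_T$.

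Given $\sigma_t=1$, the expectation of $P_t\{\psi\ge\psi(y_t)\}$ is at most $\mu p/2$. By Markov's inequality and (4), an error then occurs with probability at least $1-\mu p/\alpha$. The same holds given $\sigma_t=-1$. Averaging over $2\le t\le T$ and letting $T\to\infty$ gives the first bound.

For the second bound, take $p=\alpha/(2(1-\theta))$ if this is at most one, which gives $\alpha/(4(1-\theta))$. Otherwise take $p=1$, which gives at least $1/2$. ∎

### A.4 Proof of Theorem 3.6

For finitely supported real sequences $f,g$ on $\mathbb N$, define
$$
B(f,g)=\sum_{H\le t-s\le N}\frac{K(\boldsymbol h_t,\boldsymbol h_s)}{t-s}\,f_tg_s .
$$
We identify sets with their indicators, and $\|\cdot\|$ is the Euclidean norm. The next lemma is a kernel form of Hilbert's inequality.

**Lemma A.3.** $B(f,f)\ge-5\|f\|^2$ and $|B(f,g)-B(g,f)|\le10\|f\|\|g\|$.

*Proof.* Consider $\hat\gamma(x)=\sum_{k=H}^Ne^{ikx}/k$ for $0<|x|\le\pi$. The terms with $k\le1/|x|$ have nonnegative real parts, and their imaginary parts sum to at most $1$ in absolute value. Sums of consecutive terms $e^{ikx}$ are bounded by $1/|\sin(x/2)|\le\pi/|x|$. By Abel summation, the terms with $k>1/|x|$ therefore sum to at most $\pi$ in modulus.

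Thus $\operatorname{Re}\hat\gamma\ge-5$ and $|\operatorname{Im}\hat\gamma|\le5$. When $K\equiv1$, both claims follow from Parseval's identity.

In general, on the finite set of relevant times, write $K(\boldsymbol h_t,\boldsymbol h_s)=\sum_nv^{(n)}_tv^{(n)}_s$ with $\sum_n(v^{(n)}_t)^2=1$. Apply the scalar case to the entrywise products $fv^{(n)}$ and $gv^{(n)}$. Then sum over $n$, using Cauchy–Schwarz for the second claim. ∎

Let $A\subseteq S$ be the set of upper errors, and write $d(A)=\sum_{t\in A}d_t$. For $t\in S$, let $\ell_t=\lfloor(r_t-\min_Sr)/\varepsilon\rfloor$. This is an integer with $q=\lceil\log_2M\rceil$ bits.

**Bounding $B(A,A)$.** Split $B(A,A)=\Sigma_>+\Sigma_=+\Sigma_<$ according to whether $\ell_s$ is greater than, equal to or less than $\ell_t$. Since $\ell_s\ge\ell_t$ implies $r_s>r_t-\varepsilon$, (3) gives
$$
\Sigma_>+\Sigma_=\le\frac\alpha2\,d(A).
$$
For a binary string $u$, let $A_u$ be the set of $t\in A$ for which $\ell_t$ begins with $u$. Group the pairs by their longest common prefix and apply Lemma A.3:
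$$
\Sigma_<-\Sigma_>=\sum_{|u|<q}\big(B(A_{u1},A_{u0})-B(A_{u0},A_{u1})\big)\le\sum_{|u|<q}5|A_u|=5q|A| .
$$
It follows that
$$
B(A,A)\le\alpha\,d(A)+5q|A| . \tag{6}
$$

**Comparing $A$ with $S$.** Apply the first claim of Lemma A.3 to $f=\mathbb 1_A-\alpha\mathbb 1_S$, for which $\|f\|^2\le|S|$. The second claim gives $B(S,A)\ge B(A,S)-10|S|$. Together these yield
$$
2\alpha B(A,S)\le B(A,A)+\alpha^2B(S,S)+15|S| .
$$
By (2), $B(A,S)=d(A)-\sum_{t\in A}d_t\lambda_t(S)$ and $B(S,S)\le d(S)$. Substituting these and (6),
$$
\alpha\,d(A)\le\alpha^2d(S)+2\alpha\sum_{t\in A}d_t\lambda_t(S)+5q|A|+15|S| .
$$
Add the same inequality for the disjoint set of lower errors, divide by $\alpha$, and use $q\le\log_2M+1$. ∎

### A.5 Proofs of Theorem 3.7 and Corollary 3.8

We prove the first bound of Theorem 3.7; the second is symmetric. The proof runs the entropy increment argument of multi-scale prediction (see Peng, 2025) on a clock that advances by similarity to the query.

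**The clock.** Fix $\boldsymbol z\in\mathbb S$. Let $\phi_t=K(\boldsymbol z,\boldsymbol h_t)\le1$, $u_t=\sum_{s<t}\phi_s$ and $U=u_{T+1}$. Let $U'$ be the least multiple of $2^{J+c}$ that is at least $U$. Define
$$
\ell(u)=\lfloor(r_t-\min_{s\le T}r_s)/\varepsilon\rfloor\quad\text{for }u\in[u_t,u_{t+1}),
$$
and $\ell(u)=0$ on $[U,U')$. This function takes at most $M$ values.

Let $\mu_i(u)$ be the distribution of $\ell$ on the dyadic interval of length $2^i$ that contains $u$. Let $X$ be uniform on $[0,U')$, and let $\mathcal E_i$ be the expected entropy of $\mu_i(X)$. For $0\le i\le J+c$, the numbers $\mathcal E_i$ are nondecreasing and lie in $[0,\log M]$. For $c\le j\le J$, Pinsker's inequality gives
$$
\mathbb E\,\mathrm{TV}\big(\mu_{j-c}(X),\mu_{j+c}(X)\big)^2\le\tfrac12\,\mathbb E\,\mathrm{KL}\big(\mu_{j-c}(X)\,\|\,\mu_{j+c}(X)\big)=\tfrac12(\mathcal E_{j+c}-\mathcal E_{j-c}). \tag{7}
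$$

**One scale.** Put $\delta=2^{-c}$ and fix $j\le J$ with $2^{j-c}\ge H$. Call $u$ *interior* if $[u-2^j-H,\,u]$ lies in a single dyadic interval of length $2^{j+c}$. The probability that $X$ is not interior is at most $2\delta$. For interior $u$, define
$$
\nu(u)=2^{-j}\int_{u-2^j}^u\mu_{j-c}(u')\,du' .
$$
Since $\mu_{j+c}$ is constant on this range, Jensen's inequality, (7) and Markov's inequality give
$$
\mathbb P\big(X\text{ is interior and }\mathrm{TV}(\nu(X),\mu_{j+c}(X))>\delta\big)\le\frac{\mathcal E_{j+c}-\mathcal E_{j-c}}{2\delta^2}. \tag{8}
$$

Let $u\in[u_t,u_{t+1})$ be interior. With query $\boldsymbol z$ and scale $j$, the weighted distribution of levels at time $t$ is the distribution of $\ell$ on $[u_{t-H+1}-2^j,\,u_{t-H+1})$. This window is a translate of $[u-2^j,u)$ by at most $H\le\delta2^j$. Also, complete dyadic intervals of length $2^{j-c}$ cover at least a fraction $1-\delta$ of $[u-2^j,u)$. The weighted distribution is therefore within $2\delta$ of $\nu(u)$ in total variation.

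Let $e_{t,j}(\boldsymbol z)$ indicate that $r_t\ge\widehat Q_{t,\beta}+\varepsilon$ under this query and scale. If $e_{t,j}(\boldsymbol z)=1$ and $\mathrm{TV}(\nu(u),\mu_{j+c}(u))\le\delta$, then (3) implies
$$
\mu_{j+c}(u)\big([\ell(u),\infty)\big)\le1-\beta+3\delta .
$$
Given its dyadic interval of length $2^{j+c}$, the variable $\ell(X)$ has law $\mu_{j+c}(X)$. So the last inequality holds at $u=X$ with probability at most $1-\beta+3\delta$. Adding the probability of non-interior points and (8),
$$
\frac1{U'}\sum_t\phi_te_{t,j}(\boldsymbol z)\le1-\beta+5\delta+\frac{\mathcal E_{j+c}-\mathcal E_{j-c}}{2\delta^2}.
$$

**Averaging.** The entropy differences sum over $j$ to at most $2c\log M$. At most $c+\log_2H$ values of $j$ were excluded, and the left side never exceeds one. Therefore
$$
\frac1J\sum_{j=1}^J\sum_t\phi_te_{t,j}(\boldsymbol z)\le\min\{1,\,1-\beta+\eta\}\,U'\le(1-\beta+\eta)\sum_t\phi_t+2^{J+c}.
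$$

With respect to the uniform probability measure on $\mathbb S$, the query $\boldsymbol z_t$ has density $\phi_t/Z$. By rotation invariance, $Z$ does not depend on $t$. By Jensen's inequality, $Z\ge e^{-1/\tau}$. Multiplying the last display by $g(\boldsymbol z)/Z$ and integrating over $\boldsymbol z$ proves Theorem 3.7. ∎

*Proof of Corollary 3.8.* Let $c\to\infty$ slowly enough that $c\,4^c(1+\log M_T)=o(\log T)$. Then $\eta\to0$ and $2^{J+c}e^{1/\tau}\le2^cT^{3/4}=o(T)$.

Add the first bound of Theorem 3.7 at $\beta=1-\alpha/2$ to the second at $\beta=\alpha/2$. This gives
$$
\mathbb E\sum_{t\le T}g(\boldsymbol z_t)(\mathrm{err}_t-\alpha)\le o(T).
$$
Replacing $g(\boldsymbol z_t)$ by $g(\boldsymbol h_t)$ changes each term by at most $\mathbb E\|\boldsymbol z_t-\boldsymbol h_t\|$. This quantity depends only on $\tau$ and $D_h$, and it tends to zero as $\tau\to0$. ∎
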